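\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm,enumerate,hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rowspan}{\mathrm{rowspan}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\eps}{\varepsilon}

\title{Limits of preprocessing for canonical polyadic decomposition over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
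Rank-$R$ canonical polyadic decomposition of a 3-dimensional tensor over a field with $q$ elements is known to reduce in polynomial time to an instance of $O(R^3\log q)$ bits. We prove that, unless $\NP\subseteq\coNP/\poly$, no polynomial-time reduction without false negatives reaches $O(R^{2-\eps}\log q)$ bits or $\poly(R)(\log q)^{1-\eps}$ bits. The exponent 2 is tight: we give a randomized reduction, without false negatives, to a tensor with $O(R^2)$ nonzero elements. We also show that a deterministic reduction to $O(R^{3-\eps})$ bits over a fixed field would give $\NP/\poly$ certificates of superlinear rank for almost all tensors.
\end{abstract}

\section{Introduction}
Let $\F$ be a finite field with $q$ elements. A rank-$R$ canonical polyadic decomposition (CPD) of a 3-dimensional tensor $\T$ over $\F$ consists of matrices $A,B,C$, each with $R$ rows, such that (s.t.)
\[\T=\sum_{0\le r<R}A_{r,:}\times B_{r,:}\times C_{r,:}.\]
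The rank of $\T$ is the least $R$ for which one exists. We call $(\F,R,\T)$ a \textit{yes-instance} if $\T$ has a rank-$R$ CPD, and a \textit{no-instance} otherwise. Telling the two apart is NP-hard \cite{hastad}.

Yang \cite{yang} showed that the problem is fixed-parameter tractable in $R$ and $\F$. His algorithm uses row reduction to shrink $\T$ to shape at most $R\times R\times R$, and then searches for a CPD of what is left. Later work speeds up the search \cite{faster}. We ask how far the first step can be improved: are $R^3\log q$ bits the least that polynomial-time preprocessing can leave behind?

A \textit{compression} is a polynomial-time, possibly randomized, algorithm that maps instances to bit strings, together with an arbitrary set $L$ of strings. A yes-instance must always be mapped into $L$ (there are no false negatives). A no-instance must be mapped outside $L$ with probability $\ge\frac12$. The \textit{size} of a compression is its largest output length, as a function of $R$ and $q$. A \textit{kernel} is a compression whose outputs are again CPD instances, with $L$ the set of yes-instances. In these terms, \cite{yang} gives a deterministic kernel of size $O(R^3\log q)$. We know of no earlier kernel of subcubic size, and of no earlier lower bound stated for this problem.

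Our lower bound, proven in Section \ref{lower}, covers each fixed field as well as fields that grow with $R$.

\begin{theorem}
\label{main-lower}
Let $\eps>0$. For each $R\ge1$ choose any finite field $\F^{(R)}$, with $q_R$ elements, s.t. $\log q_R\le\poly(R)$. Unless $\NP\subseteq\coNP/\poly$, the instances $(\F^{(R)},R,\T)$ have no compression of size $O(R^{2-\eps}\log q_R)$.
\end{theorem}

It follows that no power of $R$ can buy a smaller power of $\log q$.

\begin{corollary}
\label{no-poly}
Unless $\NP\subseteq\coNP/\poly$, CPD has no compression of size $O(R^c(\log q)^{1-\eps})$ for any constants $c,\eps>0$, and in particular none of size $\poly(R)$. This remains true for prime fields alone, and for the fields of any one characteristic.
\end{corollary}

In Section \ref{upper} we match Theorem \ref{main-lower} up to a factor of $R^\eps$.

\begin{theorem}
\label{main-upper}
A randomized polynomial-time algorithm maps each instance $(\F,R,\T)$ to an instance $(\F,R',\T')$ in which $R'$, the side lengths of $\T'$, and the number of nonzero elements of $\T'$ are all $O(R^2)$, with constants independent of $\F$. Moreover:
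\begin{itemize}
\item if $\T$ has a rank-$R$ CPD, then $\T'$ always has a rank-$R'$ CPD;
\item with probability $\ge1-2^{-R}$, every rank-$R'$ CPD of $\T'$ can be converted in polynomial time into a rank-$R$ CPD of $\T$.
\end{itemize}
Writing $\T'$ as a list of its nonzero elements gives a kernel of size $O(R^2\log(qR))$.
\end{theorem}

The gain is asymptotic and concerns description length; we do not claim a faster search. Section \ref{det} gives two obstacles to removing the randomness. The first is unconditional but restricts the algorithm, while the second applies to every deterministic compression.

\begin{theorem}
\label{main-det}
Fix $\F$.
\begin{enumerate}[(i)]
\item Suppose the values of $s$ polynomials of degree $\le d$ in the elements of $\T\in\F^{R\times R\times R}$ determine whether $\T$ has a rank-$R$ CPD. Then $sd\ge R^3-3R^2$.
\item Suppose CPD over $\F$ has a deterministic compression of size $O(R^c)$, where $2\le c<3$, and let $1<\gamma<3/c$. Then some set in $\NP/\poly$ contains no $n\times n\times n$ tensor of rank $\le n^\gamma$, yet contains all but $2^{O(n^{c\gamma})}$ of the $q^{n^3}$ tensors of that shape.
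\end{enumerate}
\end{theorem}

The set in (ii) would be a nondeterministic natural proof \cite{rudich} of superlinear tensor rank. We know of no such proof for any $\gamma>1$, and the explicit lower bounds over finite fields that we know of are linear in $n$ (e.g. \cite{aft}). Table \ref{results} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Size in bits & Status & Source\\
\hline
$O(R^3\log q)$ & deterministic kernel & \cite{yang}\\
\hline
$O(R^{3-\eps})$, fixed $q$ & if deterministic, certifies superlinear rank & Theorem \ref{main-det}\\
\hline
$O(R^2\log(qR))$ & randomized kernel & Theorem \ref{main-upper}\\
\hline
$O(R^{2-\eps}\log q)$ & implies $\NP\subseteq\coNP/\poly$ & Theorem \ref{main-lower}\\
\hline
$\poly(R)(\log q)^{1-\eps}$ & implies $\NP\subseteq\coNP/\poly$ & Corollary \ref{no-poly}\\
\hline
\end{tabular}
\caption{Compressions of rank-$R$ CPD over a field with $q$ elements.}
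\label{results}
\end{table}

\subsection{Notation}
\begin{itemize}
\item As in \cite{yang}, indices start at 0, slices are written in NumPy style, and $\times$ is the outer product. A set used as an index selects the corresponding subarray.
\item $e_i$ is a standard basis vector, $\nnz(\T)$ counts the nonzero elements of $\T$, and logarithms are base 2.
\item A field is given by a prime and an irreducible polynomial. The rank $R\ge1$ is given in unary.
\item Randomized algorithms may draw uniform field elements and indices. Fair coins simulate such draws up to an exponentially small error.
\item A \textit{free term} is an expression $*\times v\times w$, $u\times *\times w$, or $u\times v\times *$ with two fixed vectors. It stands for the linear space of tensors obtained by letting $*$ range over all vectors. Its \textit{matrix} is the outer product of the two fixed vectors, and its \textit{weight} is the number of nonzero elements of that matrix.
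\end{itemize}

\section{Proof of the lower bound}
\label{lower}
We will pack about $R^2\log q$ short SAT instances into one rank-$R$ instance that computes their OR. The factor $R^2$ comes from dense linear forms, which cost nothing in rank. The factor $\log q$ comes from using each field element as a memory that a few equations can read.

\subsection{From equations to CPD}
Both Theorem \ref{main-lower} and Theorem \ref{main-upper} use the following form of the substitution method \cite{hk} \cite{hastad} \cite{shitov}. It is standard, and Appendix \ref{free-proof} has a proof.

\begin{lemma}
\label{free}
Given a tensor $\cS$, an integer $\rho\ge1$, and $\tau$ free terms of total weight $W$ whose sum is the space $\cL$, we can construct in polynomial time a tensor $\cS^+$ and an integer $\rho^+\le\rho+\tau$ s.t.
\[\cS^+\textrm{ has a rank-}\rho^+\textrm{ CPD}\iff\textrm{some tensor in }\cS+\cL\textrm{ has a rank-}\rho\textrm{ CPD}.\]
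A CPD of the first kind can be converted into one of the second kind in polynomial time. Each side of $\cS^+$ is at most $\tau$ longer than that of $\cS$, and $\nnz(\cS^+)\le\nnz(\cS)+W$.
\end{lemma}

A \textit{product equation} has the form $P(z)Q(z)=U(z)$, where $P,Q,U$ are affine functions of the unknowns $z$. Reductions from polynomial systems to CPD appear in \cite{ss} \cite{shitov}. We need one whose rank does not depend on the number of nonzero coefficients.

\begin{lemma}
\label{product}
Given $g\ge1$ product equations in $n$ unknowns over $\F$, and any $R\ge2g+3n$, we can construct in polynomial time a tensor that has a rank-$R$ CPD if and only if the equations have a common solution in $\F^n$.
\end{lemma}
\begin{proof}
Let the equations be $P_i(z)Q_i(z)=U_i(z)$, and collect the affine functions into row vectors $P,Q,U$ of length $g$. For row vectors $z,z',z''\in\F^n$ and $y\in\F^g$, define
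\[E(z,z',z'',y):=\left[\begin{array}{c|c|c}
P(z)&U(z)&z-z''\\\hline
1\ \cdots\ 1&Q(z')&z'-z''\\\hline
I_g&\diag(y)&O
\end{array}\right].\]
Use the last $g$ rows to clear the left block of the first two rows. This shows that $E$ has rank $\le g$ exactly when $z=z'=z''$, $y=Q(z')$, and $P_i(z)y_i=U_i(z)$ for all $i$. Such arguments exist if and only if the equations are solvable.

The matrix $E$ is affine in its $3n+g$ scalar arguments. Each $z_i$ or $z'_i$ occurs in only one row, and each $z''_i$ or $y_i$ in only one column, so every coefficient matrix is an outer product $v\times w$. View $E(0,0,0,0)$ as a tensor of length 1 along axis 0, and apply Lemma \ref{free} with the free terms $*\times v\times w$ and $\rho=g$. This gives $\rho^+\le2g+3n$. Finally, append $R-\rho^+$ ones along the diagonal; each raises the rank by exactly 1 (Appendix \ref{free-proof}).
\end{proof}

\subsection{Storing bits in a field element}
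Let $\beta$ generate the multiplicative group of $\F$. We define when $w\in\F$ \textit{stores} a bit $b\in\{0,1\}$ by cases.

\noindent\textbf{If $\boldsymbol q$ is odd}: fix a nonsquare $\nu$. Then $w$ stores $b$ if $w\nu^b$ is a nonzero square. The \textit{read equation} is
\[y^2=w\,(1+(\nu-1)b).\]

\noindent\textbf{If $\boldsymbol q$ is even}: let $\Tr$ be the trace from $\F$ to $\F_2$, and fix $\nu$ with $\Tr(\nu)=1$. Then $w$ stores $b$ if $\Tr(w)=b$. The read equation is
\[y(y+1)=w+\nu b.\]

Suppose $w$ stores a bit and $b\in\{0,1\}$. In both cases, the read equation has a solution $y\in\F$ if and only if $b$ is the stored bit. (For even $q$, the image of $y\mapsto y^2+y$ is the kernel of $\Tr$.) The read equation can be written as at most two product equations, with at most one unknown besides $w,b,y$. Which bit an element stores, if any, can be computed in $\poly(\log q)$ time.

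The next lemma follows from a classical character sum estimate; see Appendix \ref{store-proof}.

\begin{lemma}
\label{store}
Let $1\le\lambda\le\max(1,\frac14\log q)$. For every $b\in\{0,1\}^\lambda$, there is $\alpha\in\F$ s.t. $1+\alpha\beta^k$ stores $b_k$ for all $0\le k<\lambda$.
\end{lemma}

We never need to find $\alpha$ efficiently, because it will be guessed and checked. Guessing of this kind was used for kernel lower bounds by Kratsch \cite{kratsch}.

\subsection{Combining instances}
Fix a length $s$. Take a NAND circuit that checks a witness for membership of an $s$-bit string in SAT, and let $\sigma$ be its number of wires (inputs and gate outputs), so $s\le\sigma\le\poly(s)$.

Let $\lambda=2^\ell$ be the largest power of 2 allowed in Lemma \ref{store}, so $\lambda\ge\frac18\log q$. For $\mu\ge1$, consider a list of $t:=\mu^2\lambda$ strings $x^{i,j,k}\in\{0,1\}^s$, where $0\le i,j<\mu$ and $0\le k<\lambda$. Arranging instances in a square grid is the usual route to quadratic lower bounds \cite{dm} \cite{jp}; here each cell of the grid holds $\lambda$ instances. A \textit{table} for the list is an array $\alpha\in\F^{\mu\times\mu\times s}$ s.t.
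\[\forall i,j,k,p:\quad 1+\alpha_{i,j,p}\beta^k\textrm{ stores }x^{i,j,k}_p.\]
By Lemma \ref{store}, every list has a table.

\begin{lemma}
\label{compose}
Given $\F,\beta,\nu$, a table, and $R\ge50(\mu s+\sigma+\ell)$, we can construct in polynomial time a tensor that has a rank-$R$ CPD if and only if some $x^{i,j,k}$ is in SAT.
\end{lemma}
\begin{proof}
We write down five groups of product equations.
\begin{enumerate}
\item For $\xi\in\F^\mu$, require $\sum_i\xi_i=1$ and $\xi_i\cdot\sum_{i'<i}\xi_{i'}=0$ for all $i$. A second nonzero coordinate would violate its own equation, so the solutions are exactly the standard basis vectors. Impose the same equations on $\zeta\in\F^\mu$. Write $\xi=e_{i^*}$ and $\zeta=e_{j^*}$.

\item For all $i<\mu$ and $p<s$, require $\xi_i\cdot\sum_j\alpha_{i,j,p}\zeta_j=z_{i,p}$. Then $\sum_iz_{i,p}=\alpha_{i^*,j^*,p}$.

\item Put $\pi_0:=1$. For $0\le a<\ell$, require $\kappa_a^2=\kappa_a$ and $\pi_a\cdot(1+(\beta^{2^a}-1)\kappa_a)=\pi_{a+1}$. The $\kappa_a$ are then the binary digits of an arbitrary $k^*<\lambda$, and $\pi_\ell=\beta^{k^*}$.

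\item For all $p<s$, require $(\sum_iz_{i,p})\cdot\pi_\ell=w_p-1$, along with the read equation for $w_p$ and an unknown $b_p$. Here $w_p$ stores $x^{i^*,j^*,k^*}_p$.

\item Give each wire of the circuit an unknown, using $b_0,\dots,b_{s-1}$ for the input string. Require $v^2=v$ for each input wire (including the witness), $vv'=1-v''$ for each gate with inputs $v,v'$ and output $v''$, and that the final output is 1.
\end{enumerate}
The $b_p$ are bits by group 5, so group 4 is solvable exactly when $b=x^{i^*,j^*,k^*}$. Hence the system is solvable if and only if some choice of $i^*,j^*,k^*$ selects a string in SAT.

There are at most $2(\mu+1)+\mu s+2\ell+3s+\sigma+1$ equations and $2\mu+\mu s+2\ell+3s+\sigma$ unknowns. Both numbers are $\le10(\mu s+\sigma+\ell)$, so Lemma \ref{product} applies.
\end{proof}

\subsection{Certifying unsatisfiability}
We finish with the covering argument of Fortnow and Santhanam \cite{fs} and Dell and van Melkebeek \cite{dvm}.

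\begin{proof}[Proof of Theorem \ref{main-lower}]
Suppose the compression exists, with accepting set $L$; WLOG $\eps\le1$. For large $s$, set
\[R:=\sigma^{\lceil3/\eps\rceil},\qquad\F:=\F^{(R)},\qquad\mu:=\left\lfloor\frac R{100s}\right\rfloor.\]
Since $\log q\le\poly(R)$, we have $\ell=O(\log R)$, so $R\ge50(\mu s+\sigma+\ell)$. Also $R$, $\log q$, and $t$ are all $\poly(s)$. We have
\[t=\Omega\left(\frac{R^2\log q}{s^2}\right),\qquad R^{2-\eps}\log q\le\frac{R^2\log q}{s^3},\]
so for large $s$, every output of the compression at rank $R$ is shorter than $t$ bits.

Say that a list of $t$ strings \textit{produces} $y$ if, for some table for the list, some run of the compression on the instance from Lemma \ref{compose} outputs $y$. Then:
\begin{itemize}
\item a list with no member in SAT produces at least one $y\notin L$;
\item a list with a member in SAT produces no $y\notin L$.
\end{itemize}

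Let $N$ be a nonempty set of $s$-bit strings outside SAT. There are fewer than $2^t$ possible outputs, so some $y\notin L$ is produced by at least $(|N|/2)^t$ lists in $N^t$. Those lists together contain at least $|N|/2$ distinct strings. Start with all $s$-bit strings outside SAT, record $y$, remove these strings from $N$, and repeat. After at most $s+1$ rounds $N$ is empty.

Take $\F,\beta,\nu$ and the recorded outputs as advice. An $s$-bit string is outside SAT if and only if it belongs to a list that produces a recorded output. This can be verified in polynomial time by guessing the list, the table, and the random choices, checking the table, and running the compression. Thus $\coNP\subseteq\NP/\poly$, or equivalently $\NP\subseteq\coNP/\poly$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{no-poly}]
Choose fields with $\log q_R=\Theta(R^{c/\eps})$. This is possible in any given characteristic, and also with $q_R$ prime by Bertrand's postulate. Then $R^c(\log q_R)^{1-\eps}=O(\log q_R)$, and Theorem \ref{main-lower} applies.
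\end{proof}

\section{Smaller kernel}
\label{upper}
We first run the preprocessing of \cite[Section 2]{yang}. In polynomial time, it either detects a no-instance, or returns a tensor with sides $\le R$ whose rank-$R$ CPDs can be converted to and from those of the input. In the first case we output a fixed no-instance. Otherwise, after padding with zeros, WLOG $\T\in\F^{R\times R\times R}$.

At most $q^{3R^2}$ such tensors have rank $\le R$. Hashing, as used by Harnik and Naor \cite{hn} for sparse languages, therefore compresses to $O(R^2\log q)$ bits, but the output is no longer a CPD instance. Checking $\Theta(R^2)$ hash values term by term against $R$ summands takes $\Omega(R^3)$ operations, which is too many to write out. We choose a hash that a sparse tensor can check without listing these operations.

\subsection{Sampling equations}
Set $m:=11000R$ and $N:=28000R^2$; we have not optimized the constants. Make the following random choices:
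\begin{enumerate}
\item Draw $G\in\F^{R\times m}$ uniformly.
\item Start with $\Omega=\emptyset$. For $N$ rounds, draw $(i,j,k)\in\{0,\dots,m-1\}^3$ uniformly. Add it to $\Omega$ unless it is \textit{blocked}, meaning that some triple in $\Omega$ has the same $(i,j)$ or the same $(j,k)$.
\end{enumerate}
Let $\widetilde\T_{i,j,k}:=\sum_{a,b,c}\T_{a,b,c}G_{a,i}G_{b,j}G_{c,k}$ be the encoding of $\T$ by $G$ along every axis. For $R\times R$ matrices $A,B,C$ of unknowns, define the polynomials
\[p_{i,j,k}(A,B,C):=\sum_{0\le r<R}(AG)_{r,i}(BG)_{r,j}(CG)_{r,k}-\widetilde\T_{i,j,k}.\]
The \textit{sampled equations} are $p_{i,j,k}=0$ for $(i,j,k)\in\Omega$. Every CPD of $\T$ satisfies them.

\begin{lemma}
\label{sample}
For every $\T$, with probability $\ge1-2^{-R}$, every solution of the sampled equations is a rank-$R$ CPD of $\T$.
\end{lemma}

Recovery of a generic low-rank tensor from random elements is studied in \cite{ht}. Here $\T$ is arbitrary and may have high rank. Our proof counts degrees of varieties, in the spirit of Heintz and Schnorr \cite{hs}. We use B\'ezout's inequality \cite{heintz} in this form: if a polynomial of degree $\le3$ does not vanish identically on an irreducible affine variety $V$ over an algebraically closed field, then the irreducible components of its zero set in $V$ have dimension $<\dim V$, and their degrees sum to at most $3\deg V$.

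\begin{proof}
For nonzero $x\in\F^R$, the vector $xG$ is uniform. The binary entropy of $\frac1{10}$ is below $\frac12$, so $\nnz(xG)<m/10$ has probability at most $2^{m/2}q^{-9m/10}\le q^{-2m/5}$. Except with probability $q^{R-2m/5}\le4^{-R}$, we therefore have $\nnz(xG)\ge m/10$ for all nonzero $x$. Fix such a $G$.

The same bound holds over the algebraic closure $\overline\F$. Indeed, write $x=\sum_a\theta_ax_a$ with nonzero $x_a\in\F^R$ and with the $\theta_a\in\overline\F$ linearly independent over $\F$; then the support of $xG$ contains that of $x_0G$. Applying the bound along each axis in turn, the encoding of a nonzero tensor over $\overline\F$ has at least $m^3/1000$ nonzero elements. Let $Z\subseteq\overline\F^{3R^2}$ be the set of rank-$R$ CPDs of $\T$ over $\overline\F$. It follows that at each point outside $Z$, at least $m^3/1000$ of the $p_{i,j,k}$ are nonzero.

For the analysis only, we maintain a list of irreducible varieties, none contained in $Z$, that covers all solutions outside $Z$ of the equations chosen so far. At first the list holds only the whole space. When an equation is added, replace each $V$ by the irreducible components of the zero set of that equation in $V$, and discard those contained in $Z$. Define
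\[\Phi:=\sum_{V\textrm{ in the list}}6^{\dim V}\deg V.\]
If the new polynomial vanishes on $V$, the contribution of $V$ is unchanged. Otherwise, by B\'ezout's inequality, it is at least halved.

Each $V$ in the list has a point outside $Z$, so at least $m^3/1000$ of the polynomials do not vanish on $V$. At most $2mN\le m^3/2000$ triples are blocked. Hence in each round, whatever happened earlier, the contribution of $V$ is at least halved with probability $\ge1/2000$. After all rounds,
\[\mathbb E[\Phi]\le6^{3R^2}\left(1-\frac1{4000}\right)^N\le\left(\frac{216}{\exp(7)}\right)^{R^2}\le4^{-R}.\]
A nonempty list has $\Phi\ge1$, so the list is empty except with probability $4^{-R}$. The total failure probability is at most $2\cdot4^{-R}\le2^{-R}$.
\end{proof}

\subsection{Returning to CPD}
The sampled equations ask us to complete a partly known $m\times m\times m$ tensor to rank $R$, with all factor rows in $\rowspan(G)$. Derksen's reduction from matrix completion to tensor rank \cite{derksen} spends one slice per missing element, which here would mean $\Theta(R^3)$ slices. We instead free whole fibers at once, and restore the known elements with $m$ extra slices.

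Give every axis the indices $M:=\{0,\dots,m-1\}$, a further set $H:=\{h_0,\dots,h_{R-1}\}$, and one more index $\diamond$. Axis 0 also gets indices $f_0,\dots,f_{m-1}$. Vectors in $\F^m$ are placed on $M$ and extended by zeros. Put $\eta_r:=e_\diamond+e_{h_r}$ and
\[\cS:=\sum_{0\le r<R}\eta_r\times\eta_r\times\eta_r+\sum_{(i,j,k)\in\Omega}\widetilde\T_{i,j,k}\ e_i\times e_j\times e_k.\]
Let $\cL$ be the sum of the following free terms:
\begin{enumerate}[(a)]
\item $u\times e_h\times *$, \ $*\times u\times e_h$, \ and $e_h\times *\times u$, whenever either $u=e_i$ with $i\in M$ and $h\in H$, or $u$ is a row of $G$ and $h=\diamond$;
\item $e_i\times e_j\times *$, for $i,j\in M$ s.t. no triple in $\Omega$ begins with $(i,j)$;
\item $(e_i+e_{f_k})\times e_j\times *$, for $(i,j,k)\in\Omega$;
\item $e_{f_k}\times *\times e_l$, for distinct $k,l\in M$.
\end{enumerate}

\begin{lemma}
\label{invariants}
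Every $\Y\in\cL$ has the following properties.
\begin{enumerate}[(i)]
\item $\Y_{x,y,z}=0$ if none of $x,y,z$ is in $M$.
\item For $h\in H$, the vectors $\Y_{M,\diamond,h}$, $\Y_{h,M,\diamond}$, and $\Y_{\diamond,h,M}$ lie in $\rowspan(G)$.
\item $\Y_{i,j,k}=\Y_{f_k,j,k}$ for $(i,j,k)\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
The properties are linear, so we check them for a single free term. Every term has a fixed vector supported on $M$, which gives (i). The only terms that can contribute to the three vectors in (ii) are $u\times e_\diamond\times *$, \ $*\times u\times e_\diamond$, and $e_\diamond\times *\times u$ respectively, and in these $u$ is a row of $G$.

Terms of types (a), (b), and (d) are zero at both positions in (iii). Consider the term of type (c) for $(i',j',k')\in\Omega$. If $j'\ne j$, it is zero at both positions. If $j'=j$, the blocking rule leaves two cases: either $(i',k')=(i,k)$ and the two elements are equal, or $i'\ne i$ and $k'\ne k$ and both are zero.
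\end{proof}

\begin{lemma}
\label{gadget}
The sampled equations have a solution over $\F$ if and only if some tensor in $\cS+\cL$ has a rank-$R$ CPD. Such a CPD can be converted into a solution in polynomial time.
\end{lemma}
\begin{proof}
Given a solution, let $a_r,b_r,c_r$ be the rows of $AG,BG,CG$, and set
\[\X:=\sum_r(a_r+\eta_r)\times(b_r+\eta_r)\times(c_r+\eta_r).\]
The $r$-th summand equals
\[a_r\times b_r\times c_r+\eta_r\times\eta_r\times\eta_r
+a_r\times\eta_r\times(c_r+\eta_r)+(a_r+\eta_r)\times b_r\times\eta_r+\eta_r\times(b_r+\eta_r)\times c_r.\]
Since $a_r,b_r,c_r\in\rowspan(G)$, the last three parts lie in the sum of the terms of type (a). So, modulo $\cL$, the difference $\X-\cS$ equals $\sum_{i,j\in M}e_i\times e_j\times w^{i,j}$ for vectors $w^{i,j}\in\F^m$, where $w^{i,j}_k=p_{i,j,k}(A,B,C)=0$ whenever $(i,j,k)\in\Omega$. If no triple in $\Omega$ begins with $(i,j)$, that summand has type (b). If $(i,j,k)\in\Omega$, then
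\[e_i\times e_j\times w^{i,j}=(e_i+e_{f_k})\times e_j\times w^{i,j}-\sum_{l\ne k}w^{i,j}_l\ e_{f_k}\times e_j\times e_l,\]
which uses types (c) and (d). Thus $\X\in\cS+\cL$.

Conversely, let $(\hat A,\hat B,\hat C)$ be a rank-$R$ CPD of some $\X\in\cS+\cL$, and apply Lemma \ref{invariants} to $\X-\cS$. By (i),
\[(\hat B_{:,H})^\intercal\,\diag(\hat A_{:,\diamond})\,\hat C_{:,H}=\X_{\diamond,H,H}=\cS_{\diamond,H,H}=I_R,\]
and likewise $\X_{H,\diamond,H}=\X_{H,H,\diamond}=I_R$. Hence the $R\times R$ matrices $\hat A_{:,H}$ and $\diag(\hat A_{:,\diamond})$ are invertible, as are their counterparts for $\hat B$ and $\hat C$. Again by (i),
\[(\hat B_{:,H})^\intercal\,\diag(\hat A_{:,f_k})\,\hat C_{:,H}=\X_{f_k,H,H}=O,\]
so $\hat A_{:,f_k}=0$, and the entire slice $\X_{f_k,:,:}$ is zero for every $k$.

By (ii) and $\cS_{M,\diamond,H}=O$, every column of
\[\X_{M,\diamond,H}=(\hat A_{:,M})^\intercal\,\diag(\hat B_{:,\diamond})\,\hat C_{:,H}\]
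lies in $\rowspan(G)$. The last two factors are invertible, so every row of $\hat A_{:,M}$ lies in $\rowspan(G)$, and we can solve $\hat A_{:,M}=AG$ for $A$. The other two parts of (ii) give $\hat B_{:,M}=BG$ and $\hat C_{:,M}=CG$ in the same way. Finally, by (iii), each $(i,j,k)\in\Omega$ satisfies
\[p_{i,j,k}(A,B,C)=(\X-\cS)_{i,j,k}=(\X-\cS)_{f_k,j,k}=0.\qedhere\]
\end{proof}

\subsection{Kernel size}
\begin{proof}[Proof of Theorem \ref{main-upper}]
The tensor $\cS$ has sides $O(R)$, and $\nnz(\cS)\le8R+N$. The terms of type (a) have total weight $\le6Rm$, those of types (b) and (c) together $\le2m^2$, and those of type (d) $\le m^2$. The same bounds hold for the numbers of terms. Apply Lemma \ref{free} with $\rho=R$, and output $\T':=\cS^+$ and $R':=\rho^+$. All the quantities in the theorem are $O(R^2)$, and each nonzero element takes $O(\log R+\log q)$ bits to write with its position.

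A CPD of $\T$ solves the sampled equations for every $G$ and $\Omega$, so Lemmas \ref{gadget} and \ref{free} give a rank-$R'$ CPD of $\T'$. The same lemmas convert any rank-$R'$ CPD of $\T'$ into a solution of the sampled equations. In the event of Lemma \ref{sample}, that solution is a CPD of $\T$.
\end{proof}

\section{Deterministic compression}
\label{det}
A deterministic compression splits the tensors into classes with equal output. A class that contains one low-rank tensor contains only low-rank tensors, so it must be small. Both parts of Theorem \ref{main-det} rest on this.

\begin{proof}[Proof of Theorem \ref{main-det}(i)]
Let the polynomials be $g_0,\dots,g_{s-1}$; WLOG $sd<R^3$. Warning's second theorem \cite[Chapter 6]{ln} says that a solvable polynomial system over $\F$ in $n$ unknowns, with degrees summing to $D<n$, has at least $q^{n-D}$ solutions. Hence at least $q^{R^3-sd}$ tensors satisfy $g_i(\T)=g_i(0)$ for all $i$. Since the zero tensor has a rank-$R$ CPD, all of them do, so $q^{R^3-sd}\le q^{3R^2}$.
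\end{proof}

Once $G$ and $\Omega$ are fixed, the sampled equations depend on $\T$ only through $O(R^2)$ linear forms. So for large $R$, no single choice works for all of $\F^{R\times R\times R}$.

For part (ii) we certify that a class is large by hashing, following Goldwasser and Sipser \cite{gs}. A related observation, that small explicit hitting sets give tensors of high rank, appears in \cite{fsh}.

\begin{proof}[Proof of Theorem \ref{main-det}(ii)]
Set $R:=\lceil n^\gamma\rceil$ and $D:=3nR+2$. At rank $R$, the compression splits $\F^{n\times n\times n}$ into $K\le2^{O(R^c)}$ classes. Let $\phi:\F^{n\times n\times n}\to\F^D$ be a uniformly random affine map. The events $\phi(\T)=0$ are pairwise independent, each with probability $q^{-D}$.

At most $q^{3nR}$ tensors have rank $\le R$, so with probability $\ge\frac34$ none of them is a zero of $\phi$. By Chebyshev's inequality, a class of $k$ tensors contains no zero of $\phi$ with probability $\le q^D/k$. The expected number of tensors in classes without a zero is therefore $\le Kq^D$, and by Markov's inequality this number is $\le2Kq^D$ with probability $\ge\frac12$. Take as advice one $\phi$ with both properties.

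Accept $\T$ if there is a tensor $\X$ with $\phi(\X)=0$ and the same compressed output as $\T$. Given $\X$, this takes polynomial time to check. Every such $\X$ has rank $>R$, so every accepted $\T$ does too. The number of tensors not accepted is at most $2Kq^D=2^{O(n^{c\gamma})}$, since $1+\gamma\le c\gamma$.
\end{proof}

\section{Future directions}
Our results leave the following questions open:
\begin{itemize}
\item Can a deterministic compression of size $O(R^{3-\eps})$ over a fixed field be ruled out under a standard assumption? Theorem \ref{main-det} rules it out only if high rank of a random tensor is hard to certify.
\item Is there a kernel with $R^{2+o(1)}$ elements in total, zeros included? Is there one with $R^{2+o(1)}$ nonzero elements and $R'=O(R)$?
\item Does CPD of $D$-dimensional tensors have a kernel with $O(R^2)$ nonzero elements for every fixed $D$?
\end{itemize}

\newpage
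\begin{appendices}
\section{}
\subsection{Removing free terms}
\label{free-proof}
We prove Lemma \ref{free}. For each axis, discard free terms with $*$ on that axis until their matrices are linearly independent and have the same span as before. This does not change $\cL$. Let $\rho^+$ be $\rho$ plus the number of remaining terms. For each such term, add a new index to the axis of its $*$, and place its matrix in the new slice. Elements with two or more new indices are zero. The result is $\cS^+$, and the size bounds are immediate.

Suppose $\X\in\cS+\cL$ has a rank-$\rho$ CPD. Then $\cS$ is the sum of $\X$ and one member of each free term. In each of these members, add the basis vector of the term's new index to the vector in position $*$. The sum becomes $\cS^+$, and it has $\rho^+$ summands.

Conversely, let $(A,B,C)$ be a rank-$\rho^+$ CPD of $\cS^+$, and let $J$ be the set of new indices on axis 0. The slice $\cS^+_{i,:,:}=B^\intercal\diag(A_{:,i})C$ is linear in $A_{:,i}$, so the columns of $A_{:,J}$ are linearly independent. Choose a set $I$ of $|J|$ rows s.t. $A_{I,J}$ is invertible. From each column outside $J$, subtract the linear combination of the columns in $J$ that agrees with it on $I$. Then delete the columns in $J$. The rows of $A$ in $I$ are now zero, so those $|J|$ summands can be dropped.

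The effect on the tensor is to delete the slices in $J$ and add a member of $\cL$ to the block $\cS$. The new slices on the other two axes are unchanged, because the deleted slices were zero there. Repeating the step on axes 1 and 2 leaves a rank-$\rho$ CPD of a tensor in $\cS+\cL$. Only Gaussian elimination is needed, so the conversion takes polynomial time. \qed

For the padding in Lemma \ref{product}, extend a tensor by a zero slice with index $x$ on each of axes 1 and 2, and use the single free term $*\times e_x\times e_x$. Every tensor in $\cS+\cL$ contains the original as a subtensor, so the least rank in $\cS+\cL$ is the original rank. The construction above appends a 1 on the diagonal and has $\rho^+=\rho+1$.

\subsection{Prescribing stored bits}
\label{store-proof}
We prove Lemma \ref{store}. If $\lambda=1$, then $1+\alpha$ ranges over $\F$, and each bit is stored by some element. So assume $\lambda\ge2$, which gives $q\ge16^\lambda$.

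\noindent\textbf{If $\boldsymbol q$ is even}: $\beta$ has degree $\log q\ge\lambda$ over $\F_2$, so $1,\beta,\dots,\beta^{\lambda-1}$ are linearly independent over $\F_2$. The trace form is nondegenerate, so the linear system $\Tr(\alpha\beta^k)=b_k+\Tr(1)$ has a solution.

\noindent\textbf{If $\boldsymbol q$ is odd}: we count as in Graham and Spencer \cite{graham}. Let $\chi$ be the quadratic character, with $\chi(0)=0$. Weil's bound \cite[Theorem 5.41]{ln} gives $|\sum_{\alpha\in\F}\chi(g(\alpha))|\le(\deg g-1)\sqrt q$ for every nonconstant squarefree polynomial $g$. Consider
\[\Sigma:=\sum_{\alpha\in\F}\ \prod_{0\le k<\lambda}\left(1+(-1)^{b_k}\chi(1+\alpha\beta^k)\right).\]
The $\beta^k$ are distinct and nonzero, so each product of distinct factors $1+\alpha\beta^k$ is squarefree in $\alpha$. Expanding and applying Weil's bound yields $\Sigma\ge q-2^\lambda\lambda\sqrt q$.

If no $\alpha$ has the required property, then the summand is zero except possibly at the $\lambda$ points where some $1+\alpha\beta^k$ vanishes, so $\Sigma\le\lambda2^\lambda$. Together these give $q\le\lambda2^\lambda(\sqrt q+1)<2\lambda2^\lambda\sqrt q$. This contradicts $\sqrt q\ge4^\lambda\ge2\lambda2^\lambda$. \qed
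\end{appendices}

\end{document}
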